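\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Dy}{\mathbb D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Zm}{\mathsf Z}
\newcommand{\mm}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Cantor Part in the Value of Stochastic Linear--Quadratic Control:\\ The Riccati Equation and Optimal Feedback Can Fail in Hilbert Space}
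\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider uniformly convex stochastic linear--quadratic (LQ) problems on a finite horizon, with bounded random coefficients and a Hilbert state space. We show that the value operator need not satisfy the stochastic Riccati equation, even when it is tested on one fixed vector. For $\dd X=u\dd W$, unit control weight and a terminal weight $G$ between $I/2$ and $3I/2$, the value at a fixed state can be a deterministic, continuous function of time that increases only on the Cantor set. The same problem has no state feedback, linear or nonlinear, whose closed-loop trajectories exist and are all optimal from every initial pair. For this state equation and a constant control weight we find the exact threshold: a bound $\lambda_k\downarrow0$ on the singular values of the random part of $G$ guarantees the weak Riccati equation if and only if $\sum_k\lambda_k/k<\infty$. In dimension $n$, the Riccati integrand of this model depends on $G$ with a Lipschitz constant of exact order $\log n$. The counterexample can be driven by any Poisson measure of infinite activity. When the only noise is a Poisson measure of finite activity, every uniformly convex problem, with possibly indefinite weights, satisfies the Riccati equation and has a bounded optimal gain.
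\end{abstract}

\section{Introduction}\label{sec:intro}

The solution of a stochastic LQ problem usually has three parts. The value is a quadratic form in the state, the operator of this form solves a Riccati equation, and the equation supplies an optimal feedback. With random coefficients, the Riccati equation is a backward stochastic differential equation that is quadratic in its martingale integrand. Distributed systems require a version of this theory in Hilbert space. We ask whether its second and third parts hold there under favorable hypotheses, namely bounded coefficients and a uniformly convex cost.

In finite dimension, the problem posed by \citet{Bismut1976} was solved by \citet{Tang2003,Tang2015}. \citet{SXY2021} allow indefinite weights under uniform convexity. Jumps are treated by \citet{ZDM2020} and, with indefinite weights, by \citet{DWXZ2026}. \citet{ZYM2026} show that measure terms can enter the equation for degenerate problems, where uniform convexity is absent.

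In infinite dimension, \citet{GT2005,GT2014} solve Riccati equations with random coefficients when the control does not enter the diffusion. For controlled diffusion, \citet{LZ2024} relate the existence of an optimal feedback operator to solvability in the transposition sense; see also \citet{LW2023}. Two difficulties are well recognized. Bounded operators lack a general theory of stochastic integration, and the gain can fail to have bounded pathwise energy even in finite dimension \citep{LWZ2017}. Both concern the space in which a solution is sought. To our knowledge, it has not been decided whether the value obeys the equation after testing on fixed vectors, where neither difficulty arises.

Our starting point is the identification argument of \citet{MLM2026} for recursive LQ control with finite-activity jumps. They split the finite-variation part of the value kernel into a drift and a measure singular with respect to time. They then remove the singular measure by restarting optimal trajectories between jumps, and bound the martingale part by a trace estimate (their Proposition~2 and Lemma~6). Both steps use the finite dimension of the state. This raises the question whether the singular measure can actually occur.

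The tools come from operator theory. \citet{Larson1985} proved that a similarity can change the multiplicity of a nest of subspaces, so that positive invertible operators need not have triangular factorizations; see \citet{Davidson1988}, and \citet{Sakhnovich2012} for explicit examples. The role of the Macaev ideal $\sum_ks_k/k<\infty$ in triangular factorization is classical \citep{GK1970}, as is the logarithmic growth of triangular truncation \citep{KP1970}. Conjugation by random signs transfers triangular truncation to martingales in the work of \citet{Mei2006} on matrix paraproducts; see also \citet{NPTV2002}. We claim no novelty for these phenomena. We give a direct construction of the operator we need because its singular values must be controlled.

There are three main results. First, if the noise has a Brownian component or infinite activity, there is a problem with uniformly positive terminal and control weights whose value at one state is a devil's staircase in time (Theorem~\ref{thm:main}). No enlargement of the space of integrands can make this value an It\^o process, and the problem has no optimal feedback in the sense of Definition~\ref{def:feedback}. One scalar control is enough. Second, for $\dd X=u\dd W$ with a constant control weight, the Macaev condition on the random part of the terminal weight is the exact singular-value condition that guarantees the weak Riccati equation (Theorem~\ref{thm:macaev} and Corollary~\ref{cor:threshold}). Third, for general bounded coefficients and indefinite weights, the whole theory holds under uniform convexity if the only noise is a Poisson measure of finite activity (Theorem~\ref{thm:finite}). Together, the first and third results classify the Brownian--Poisson noises for which the theory extends to Hilbert space (Corollary~\ref{cor:dichotomy}).

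Sections~\ref{sec:setting}--\ref{sec:martingale} introduce the problem and evaluate the cost for martingale dynamics. Sections~\ref{sec:gram}--\ref{sec:failure} construct the counterexample, and Section~\ref{sec:positive} proves the two identification theorems. Section~\ref{sec:examples} treats large finite dimensions and recursive costs.

\section{Spaces, state dynamics, and the Riccati equation}\label{sec:setting}

\subsection{The control problem}

Fix $0<T<\infty$. Let $\mu$ be a Poisson random measure on $[0,T]\times\Zm$, where $\Zm$ is standard Borel, with compensator $\nu(\mathrm de)\dd t$ and compensated version $\widetilde\mu$. The measure $\nu$ is $\sigma$-finite and may be zero. An independent real Brownian motion $W$ may or may not be present. If it is absent, all terms containing $W$, $C$, $D$ or $\Lambda$ are deleted. The filtration $(\cF_t)$ is the augmented filtration of the noise, and $\E_t=\E[\,\cdot\mid\cF_t]$.

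Let $H$ and $U$ be real separable Hilbert spaces. Measurability of operator-valued maps is understood in the strong sense. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for its essential supremum, and $\|\cdot\|_2$ for the norm of $L^2(\Omega\times[0,T])$. The singular values of a compact operator $L$ are $s_1(L)\ge s_2(L)\ge\cdots$. Recall that $s_{k+r}(L+L')\le s_k(L)$ if $L'$ has rank at most $r$. The letter $K$ denotes a constant that may change from line to line.

Admissible controls are predictable $U$-valued processes with $\|u\|_2<\infty$. For a deterministic initial pair $(t,x)$, the state solves
\begin{equation}\label{eq:state}
\dd X_s=(AX_{s-}+Bu_s)\dd s+(CX_{s-}+Du_s)\dd W_s+\int_{\Zm}(EX_{s-}+Fu_s)\,\widetilde\mu(\mathrm ds,\mathrm de),\qquad X_t=x.
\end{equation}
With $\ell_s(x,v)=\ip{Q_sx}{x}+2\ip{S_sx}{v}+\ip{R_sv}{v}$, set
\[
J(t,x;u)=\E_t\Big[\ip{GX_T}{X_T}+\int_t^T\ell_s(X_s,u_s)\dd s\Big],\qquad V(t,x)=\essinf_uJ(t,x;u).
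\]

\begin{assumption}\label{ass:bounded}
The operators $A,B,C,D,E,F,Q,S,R$ are predictable and $G$ is $\cF_T$-measurable. Their norms and $\int_{\Zm}(\|E\|^2+\|F\|^2)\dd\nu$ are uniformly bounded. The weights $Q,R,G$ are self-adjoint.
\end{assumption}

\begin{assumption}\label{ass:UC}
There is $\delta>0$ such that $J(0,0;u)\ge\delta\|u\|_2^2$ for all admissible $u$.
\end{assumption}

Applying Assumption~\ref{ass:UC} to controls supported on $(t,T]$ and on an $\cF_t$-event gives $J(t,0;u)\ge\delta\,\E_t\int_t^T|u|^2\dd s$. Splitting the state into its free and controlled parts, and using the conditional $L^2$ estimate for \eqref{eq:state}, then gives
\begin{equation}\label{eq:lower}
J(t,x;u)\ge-K|x|^2 .
\end{equation}
A self-adjoint process $P$ with $V(t,x)=\ip{P_tx}{x}$ is called the \emph{value operator}. A linear recursive cost is reduced to this setting by a scalar change of measure; see Example~\ref{ex:recursive}.

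\subsection{Weak solutions and feedback laws}

Given $(P,\Lambda,\Xi)$, put $\sigma=Cx+Dv$, $\gamma=Ex+Fv$ and
\[
\mathsf H_s(x,v)=\ell_s(x,v)+2\ip{Px}{Ax+Bv}+\ip{P\sigma}{\sigma}+2\ip{\Lambda x}{\sigma}
+\int_{\Zm}\big[\ip{(P+\Xi)\gamma}{\gamma}+2\ip{\Xi x}{\gamma}\big]\dd\nu .
\]
Thus $\mathsf H(x,v)=\mathsf H(x,0)+2\ip{\mathsf M^*x}{v}+\ip{\mathsf Nv}{v}$, where
\begin{align*}
\mathsf N&=R+D^*PD+\int_{\Zm}F^*(P+\Xi)F\dd\nu,\\
\mathsf M^*x&=Sx+B^*Px+D^*(PCx+\Lambda x)+\int_{\Zm}F^*[(P+\Xi)Ex+\Xi x]\dd\nu .
\end{align*}

\begin{definition}\label{def:weak}
A \emph{weak Riccati solution} consists of
\begin{itemize}
\item a uniformly bounded, progressively measurable, self-adjoint process $P$;
\item a linear map $x\mapsto\Lambda x$ from $H$ to the predictable elements of $L^2(\Omega\times[0,T];H)$, with $\ip{\Lambda x}{x'}=\ip{x}{\Lambda x'}$;
\item a uniformly bounded, predictable, self-adjoint field $\Xi$ with $\E\int_0^T\!\int_{\Zm}|\Xi x|^2\dd\nu\dd s<\infty$ for all $x$.
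\end{itemize}
We require $\mathsf N\succeq cI$ for some $c>0$ and, for every $(t,x)$, almost surely,
\begin{equation}\label{eq:riccati}
\ip{P_tx}{x}=\ip{Gx}{x}+\int_t^T\min_v\mathsf H_s(x,v)\dd s-\int_t^T\ip{\Lambda x}{x}\dd W-\int_t^T\!\!\int_{\Zm}\ip{\Xi x}{x}\,\widetilde\mu(\mathrm ds,\mathrm de).
\end{equation}
\end{definition}

For $H=\R^n$, \eqref{eq:riccati} is the stochastic Riccati equation with jumps of \citet{MLM2026}. In general it is a family of scalar equations, and $\Lambda$ need not be an operator at any $(s,\omega)$. The drift in \eqref{eq:riccati} is integrable on $\Omega\times[0,T]$, so $t\mapsto\E\ip{P_tx}{x}$ is absolutely continuous for every weak solution.

\begin{definition}\label{def:feedback}
A \emph{feedback} is a map $\mathsf k:[0,T]\times\Omega\times H\to U$, measurable for the product of the predictable and Borel $\sigma$-fields. A \emph{closed-loop trajectory} is an admissible pair with $u_s=\mathsf k(s,X_{s-})$ almost everywhere. The feedback is \emph{optimal} if, from every deterministic initial pair, a closed-loop trajectory exists and every closed-loop trajectory is optimal.
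\end{definition}

No linearity, continuity or growth condition is imposed on $\mathsf k$.

\section{Martingale dynamics and exact evaluation of the cost}\label{sec:martingale}

\subsection{The value operator}

Let $\mm$ be either $W$ or $\iint f\dd\widetilde\mu$, where $f$ is bounded and deterministic with $\int f(t,\cdot)^2\dd\nu=1$ for almost every $t$. In both cases $\langle\mm\rangle_t=t$. Take $U=H$, a constant deterministic $R$, and
\begin{equation}\label{eq:model}
\dd X_s=u_s\dd\mm_s,\qquad \ell(x,v)=\ip{Rv}{v},\qquad R+G\succeq\delta I .
\end{equation}
Put $Y=(R+G)^{-1}$ and define $Y_t$ by $Y_tx=\E_t[Yx]$. Choosing versions on a countable dense rational subspace makes $Y_t$ an operator with the same deterministic upper and lower bounds as $Y$. Linearization by inversion is a known device for Riccati equations of this type; see, for example, \citet{QZ2013}.

\begin{lemma}\label{lem:value}
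Suppose that every martingale $\ip{(Y_t-Y_0)x}{x'}$ is a stochastic integral against $\mm$. Then problem \eqref{eq:model} satisfies Assumption~\ref{ass:UC}, its value operator is
\[
P_t=Y_t^{-1}-R,
\]
and the unique optimal state from $(s,x)$ is $X^*_t=Y_tY_s^{-1}x$.
\end{lemma}

\begin{proof}
By the It\^o isometry, $J(s,x;u)=\E_s\ip{Y^{-1}X_T}{X_T}-\ip{Rx}{x}$. Let $\zeta=Y_s^{-1}x$ and $X_t^*=Y_t\zeta=\E_t[Y\zeta]$ for $t\ge s$. The increment $(Y_t-Y_s)\zeta$ is a stochastic integral against $\mm$ when $\zeta$ is replaced by a simple $\cF_s$-measurable vector, and hence in general by $L^2$ approximation. So $X^*$ is the state of an admissible control $u^*$. For any other state $X$ from $(s,x)$,
\[
\E_s\ip{Y^{-1}X_T^*}{X_T-X_T^*}=\ip{\zeta}{\E_s[X_T-X_T^*]}=0 .
\]
Therefore
\[
J(s,x;u)=\ip{(Y_s^{-1}-R)x}{x}+\E_s\ip{Y^{-1}(X_T-X_T^*)}{X_T-X_T^*}.
\]
The last term is at least $\delta\,\E_s\int_s^T|u-u^*|^2\dd t$. This proves all three assertions.
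\end{proof}

\subsection{Terminal weights built from signs}\label{sec:signs}

Let $I_q=(a_q,b_q]$, $q\in\mathcal I$, be countably many disjoint subintervals of $(0,T]$. Suppose that for each $q$ we have a square-integrable stochastic integral
\begin{equation}\label{eq:signs}
r_q=\int_{I_q}\psi_q\dd\mm\in\{-1,1\}.
\end{equation}
Then $r_q(t):=\E_tr_q$ equals $0$ for $t\le a_q$ and $r_q$ for $t\ge b_q$.

Let $\Gamma$ be a positive invertible operator on $\ell^2(\mathcal I)$, whose standard basis is $(e_q)$. Write $\ip{w}{w'}_\Gamma=\ip{\Gamma w}{w'}$, and fix $\xi\in\ell^2(\mathcal I)$. On $H=\R e_0\oplus\ell^2(\mathcal I)$ define a positive invertible operator $\widehat\Gamma$ by
\[
\ip{\widehat\Gamma(\alpha e_0+w)}{\alpha e_0+w}=\alpha^2+|w+\alpha\xi|_\Gamma^2 .
\]
Let $\mathsf O$ be the random diagonal operator with $\mathsf Oe_0=e_0$ and $\mathsf Oe_q=r_qe_q$, and take
\begin{equation}\label{eq:G}
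R=I,\qquad G=2\,\mathsf O\widehat\Gamma^{-1}\mathsf O-I .
\end{equation}
Let $\cN(t)$ be the closed span of $\{e_q:b_q\le t\}$, let $\Pi_t$ be the $\Gamma$-orthogonal projection onto it, and put
\[
\rho(t)=1+|\xi-\Pi_t\xi|_\Gamma^2 .
\]

\begin{lemma}\label{lem:signs}
Suppose that $s$ lies in no open interval $(a_q,b_q)$, or that $s\in(a_q,b_q)$ and $\Pi_{a_q}\xi=\Pi_{b_q}\xi$. Then $V(s,e_0)=2/\rho(s)-1$, and the optimal state from $(s,e_0)$ is
\begin{equation}\label{eq:optimal}
X_t^*=e_0+\frac1{\rho(s)}\sum_qr_q(t)\,\ip{\xi-\Pi_s\xi}{e_q}_\Gamma\,e_q,\qquad t\ge s .
\end{equation}
\end{lemma}

\begin{proof}
Here $Y=\frac12\mathsf O\widehat\Gamma\mathsf O$. Its diagonal entries are constant, and the others are multiples of $r_q$ or $r_pr_q$. If $I_p$ precedes $I_q$, then $r_pr_q=\int_{I_q}r_p\psi_q\dd\mm$. Hence Lemma~\ref{lem:value} applies.

Let $z=e_0-\Pi_s\xi$. The coordinates of the deterministic vector $\widehat\Gamma z$ are
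\[
\ip{\widehat\Gamma z}{e_0}=\rho(s),\qquad\ip{\widehat\Gamma z}{e_q}=\ip{\xi-\Pi_s\xi}{e_q}_\Gamma .
\]
The vector $\zeta=2\,\mathsf Oz/\rho(s)$ involves only signs with $b_q\le s$, so it is $\cF_s$-measurable. For $t\ge s$, we get $Y_t\zeta=\E_t[\mathsf O]\,\widehat\Gamma z/\rho(s)$, which is the right side of \eqref{eq:optimal}.

At $t=s$ every term of the sum vanishes. If $b_q\le s$, then $e_q\in\cN(s)$. If $a_q\ge s$, then $r_q(s)=0$. If $a_q<s<b_q$, then $\Pi_s\xi=\Pi_{a_q}\xi=\Pi_{b_q}\xi$ and $e_q\in\cN(b_q)$. Thus $\zeta=Y_s^{-1}e_0$. Lemma~\ref{lem:value} gives \eqref{eq:optimal} and $V(s,e_0)=\ip{\zeta}{e_0}-1$.
\end{proof}

\section{A Gram operator with incomplete innovations}\label{sec:gram}

We now look for $\Gamma$ and $\xi\ne0$ such that $\Pi_t\xi$ moves on none of the intervals $I_q$. The building block is a triangular matrix that is almost orthogonal and yet turns one vector through a large angle.

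\subsection{Triangular rotations}

For $n\ge2$, let $\mathsf L_n$ be the $n\times n$ matrix with entries $1/(j-i)$ for $j>i$ and $0$ otherwise. Put $h_n=\sum_{d=1}^{n-1}1/d\ge\log n$ and $\one=n^{-1/2}(1,\dots,1)$. On $\R^n\oplus\R^n$ set
\[
\mathsf J_n=\begin{pmatrix}0&-\mathsf L_n\\ \mathsf L_n&0\end{pmatrix},\qquad w_\phi=(\cos\phi\,\one,\ \sin\phi\,\one).
\]

\begin{lemma}\label{lem:rotation}
For $\tau\ge0$, $\phi\in\R$ and every vector $w$,
\[
e^{-\pi\tau}|w|^2\le|e^{\tau\mathsf J_n}w|^2\le e^{\pi\tau}|w|^2,\qquad
|e^{\tau\mathsf J_n}w_\phi-w_{\phi+\tau h_n}|\le2\tau e^{\pi\tau/2}.
\]
\end{lemma}

\begin{proof}
The matrix $\mathsf L_n-\mathsf L_n^*$ has off-diagonal entries $1/(j-i)$. Its norm is at most $\pi$ by Hilbert's inequality. Hence $\|\mathsf J_n+\mathsf J_n^*\|\le\pi$, and differentiating $|e^{\tau\mathsf J_n}w|^2$ gives the first assertion.

Write $\mathsf L_n=\sum_{d<n}\mathsf V^d/d$, with $\mathsf V$ the nilpotent shift. Since $|\mathsf V^d\one-\one|=\sqrt{d/n}$,
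\[
|\mathsf L_n\one-h_n\one|\le\sum_{d<n}(dn)^{-1/2}\le2 .
\]
Thus $|\mathsf J_nw_\phi-h_n\partial_\phi w_\phi|\le2$. Integrating the derivative of $r\mapsto e^{(\tau-r)\mathsf J_n}w_{\phi+rh_n}$ over $[0,\tau]$ gives the second assertion.
\end{proof}

\subsection{The construction}

Let $\Dy$ be the set of dyadic rationals in $(0,1)$. It is the disjoint union of the generations $\Dy_g=\{(2i-1)2^{-g-1}:1\le i\le2^g\}$, $g\ge0$. In $\ell^2(\Dy)$, let $\cN_q$ and $\cN_{q-}$ be the closed spans of $\{e_p:p\le q\}$ and $\{e_p:p<q\}$. Given $\Gamma$, the \emph{innovation} $\chi_q$ is a $\Gamma$-unit vector of $\cN_q$ that is $\Gamma$-orthogonal to $\cN_{q-}$. The innovations are $\Gamma$-orthonormal.

From now on $n_j=2^{2^j}$. For a nonincreasing sequence $\lambda_k\ge0$, comparison on the ranges $n_j<k\le n_{j+1}$ shows that
\begin{equation}\label{eq:condensation}
\sum_k\frac{\lambda_k}k<\infty\quad\Longleftrightarrow\quad\sum_j2^j\lambda_{n_j}<\infty .
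\end{equation}

\begin{proposition}\label{prop:gram}
Let $\lambda_k\downarrow0$ and $\sum_k\lambda_k/k=\infty$. There is an operator $\Gamma$ on $\ell^2(\Dy)$, with $\frac12I\preceq\Gamma\preceq2I$ and $s_k(\Gamma-I)\le\lambda_k$ for all $k$, and a vector $\xi\ne0$ that is $\Gamma$-orthogonal to every innovation.
\end{proposition}

\begin{proof}
\emph{Step 1: the angles.}
Let $c=\min\{1/5,1/(10\lambda_1)\}$ and $\epsilon_j=c(\lambda_{n_{j+1}}-\lambda_{n_{j+2}})$ for $j\ge2$. Then $\sum_{i\ge j}\epsilon_i=c\lambda_{n_{j+1}}$, so
\[
2\sum_{i\ge2}2^i\epsilon_i\ge c\sum_{j\ge2}2^j\lambda_{n_{j+1}}=\infty
\]
by \eqref{eq:condensation}. Since $h_{n_j}\ge2^j\log2$, we can split $\{2,3,\dots\}$ into consecutive finite groups $\mathcal G_0,\mathcal G_1,\dots$ and choose $0\le\tau_j\le\epsilon_j$ with
\begin{equation}\label{eq:angles}
\sum_{j\in\mathcal G_l}\tau_jh_{n_j}=\frac\pi2\qquad(l\ge0).
\end{equation}
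Note that $\sum_j\tau_j\le1/10$. Put $g_l=2^{\max\mathcal G_l}$, and let $\one_g$ be the normalized indicator of $\Dy_g$.

\emph{Step 2: the rotations.}
Let $j\in\mathcal G_l$. Then $n_j\le2^{g_l}<2^{g_{l+1}}$, so the intervals $((i-1)/n_j,i/n_j)$ split each of $\Dy_{g_l}$ and $\Dy_{g_{l+1}}$ into $n_j$ blocks of equal size. The normalized indicators of these $2n_j$ blocks are orthonormal. They identify their span with $\R^{n_j}\oplus\R^{n_j}$, in such a way that
\[
w_\phi=\cos\phi\,\one_{g_l}+\sin\phi\,\one_{g_{l+1}} .
\]
Let $\mathsf J^{(j)}$ act as $\mathsf J_{n_j}$ on this span and as zero on its orthogonal complement. Define
\[
\Phi_1=I,\qquad\Phi_j=e^{\tau_j\mathsf J^{(j)}}\Phi_{j-1}.
\]
Because $\mathsf L_n$ is strictly upper triangular, $\mathsf J^{(j)}e_q\in\cN_{q-}$ for every $q$. Hence $\Phi_j$ and $\Phi_j^{-1}$ leave every $\cN_q$ and $\cN_{q-}$ invariant.

By \eqref{eq:angles}, the group $\mathcal G_l$ turns $\one_{g_l}$ into $\one_{g_{l+1}}$, up to the errors in Lemma~\ref{lem:rotation}. Each error is multiplied by the norms of the later factors. Summing them gives
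\begin{equation}\label{eq:escape}
|\Phi_j\one_{g_0}-\one_{g_{l+1}}|\le2e^{\pi/20}\sum_i\tau_i<\frac14,\qquad j=\max\mathcal G_l .
\end{equation}

\emph{Step 3: the Gram operator.}
Let $\Gamma_j=\Phi_j^*\Phi_j$. By Lemma~\ref{lem:rotation}, $e^{-\pi/10}I\preceq\Gamma_j\preceq e^{\pi/10}I$. Moreover, $\Gamma_j-\Gamma_{j-1}$ has rank at most $2n_j$, and
\[
\|\Gamma_j-\Gamma_{j-1}\|\le\|\Phi_{j-1}\|^2(e^{\pi\tau_j}-1)\le\pi e^{\pi/10}\tau_j\le5\tau_j .
\]
Thus $\Gamma_j$ converges in norm to an operator $\Gamma$ with the required bounds. If $k\le n_3$, then $s_k(\Gamma-I)\le5c\lambda_{n_3}\le\lambda_k$. If $n_j<k\le n_{j+1}$ with $j\ge3$, then $\Gamma_{j-1}-I$ has rank at most $4n_{j-1}\le n_j$, and so
\[
s_k(\Gamma-I)\le\|\Gamma-\Gamma_{j-1}\|\le5c\lambda_{n_{j+1}}\le\lambda_k .
\]

\emph{Step 4: incompleteness.}
Let $w=\one_{g_0}$, and let $\cN$ be $\cN_q$ or $\cN_{q-}$. Since $\Phi_j\cN=\cN$ and $\Gamma_j\to\Gamma$ in norm,
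\[
\dist_\Gamma(w,\cN)=\lim_j\dist_{\Gamma_j}(w,\cN)=\lim_j\dist(\Phi_jw,\cN).
\]
Consequently
\begin{equation}\label{eq:innovation}
\ip{w}{\chi_q}_\Gamma^2=\dist_\Gamma^2(w,\cN_{q-})-\dist_\Gamma^2(w,\cN_q)=\lim_j\ip{\Phi_jw}{e_q}^2 .
\end{equation}
A finite set of indices is disjoint from $\Dy_{g_{l+1}}$ for all large $l$. By \eqref{eq:escape}, the sum of \eqref{eq:innovation} over such a set is at most $1/16$. But $|w|_\Gamma^2\ge1/2$. Hence $\xi=w-\sum_q\ip{w}{\chi_q}_\Gamma\chi_q$ is nonzero, and it is $\Gamma$-orthogonal to every $\chi_q$.
\end{proof}

\section{The singular part of the value and failure of feedback synthesis}\label{sec:failure}

Let $\mathcal C$ be the middle-thirds Cantor set of $[0,T]$. Index its complementary intervals $(a_q,b_q)$ by $q\in\Dy$ in increasing order. Their lengths sum to $T$.

\begin{theorem}\label{thm:main}
Suppose that $W$ is present or that $\nu(\Zm)=\infty$. Let $\dim H=\infty$, and let $\lambda_k\downarrow0$ satisfy $\sum_k\lambda_k/k=\infty$. There are a unit vector $e_0$ and a problem \eqref{eq:model}, with $\mm=W$ if $W$ is present, such that
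\[
R=I,\qquad\tfrac12I\preceq G\preceq\tfrac32I,\qquad s_k(G-I)\le\lambda_k\quad(k\ge1),
\]
and the following hold.
\begin{enumerate}
\item $V(t,e_0)=\varphi(t)$, where $\varphi$ is deterministic, continuous, nondecreasing and constant on every interval complementary to $\mathcal C$, and $\varphi(0)<\varphi(T)=1$.
\item The process $V(\cdot,e_0)$ is not the sum of an absolutely continuous process and a local martingale. The vectors $x$ for which $t\mapsto\E V(t,x)$ is absolutely continuous lie in a proper closed subspace. In particular, the value operator is not part of any weak Riccati solution.
\item There is no optimal feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the signs.}
If $W$ is present, take $\mm=W$ and $r_q=\operatorname{sign}(W_{b_q}-W_{a_q})$. It\^o's representation gives \eqref{eq:signs}.

Otherwise choose $\Zm_q\subset\Zm$ of finite mass $\nu_q\ge\max\{1,\log2/(b_q-a_q)\}$. Let $f=\nu_q^{-1/2}\one_{\Zm_q}$ on $I_q$, and $f=0$ at all other times. For $a_q\le t\le a_q+\nu_q^{-1}\log2$, put
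\[
r_q(t)=e^{\nu_q(t-a_q)}\one_{\{\mu((a_q,t]\times\Zm_q)=0\}}-1 .
\]
This process starts at $0$, satisfies $\mathrm dr_q=-\nu_q^{1/2}(1+r_q(t-))\dd\mm$, and ends at $\pm1$. Its final value satisfies \eqref{eq:signs}.

\emph{Step 2: the weight.}
Let $c=\min\{1/6,1/(16\lambda_1)\}$. Apply Proposition~\ref{prop:gram} to the sequence $c\lambda_{k+2}$, and define $G$ by \eqref{eq:G}. The operator $\widehat\Gamma-I$ differs from $0\oplus(\Gamma-I)$ by an operator of rank at most two, whose norm tends to zero with $\xi$. Scale $\xi$ so that this norm is at most $c\lambda_2$. Then $s_k(\widehat\Gamma-I)\le2c\lambda_k\le1/8$ for all $k$. Since $G-I=2\,\mathsf O\widehat\Gamma^{-1}(I-\widehat\Gamma)\mathsf O$,
\[
s_k(G-I)\le\tfrac{16}7\,s_k(\widehat\Gamma-I)\le\min\{\lambda_k,2/7\}.
\]

\emph{Step 3: the value.}
We have $\cN(a_q)=\cN_{q-}$ and $\cN(b_q)=\cN_q$. The choice of $\xi$ gives $\Pi_{a_q}\xi=\Pi_{b_q}\xi$ for all $q$. Lemma~\ref{lem:signs} therefore applies at every time, and $\varphi=2/\rho-1$. The function $\rho$ is nonincreasing and constant on each $[a_q,b_q]$, with $\rho(0)=1+|\xi|_\Gamma^2$ and $\rho(T)=1$.

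Projections onto a monotone family of closed subspaces converge strongly. Since $\bigcap_{s>t}\cN(s)=\cN(t)$, the function $\rho$ is right-continuous. The closure of $\bigcup_{s<t}\cN(s)$ is $\cN(t)$ unless $t=b_q$, when it is $\cN(a_q)$. In both cases $\rho(t-)=\rho(t)$. This proves (1).

\emph{Step 4: the Riccati equation.}
The function $\varphi$ is not absolutely continuous, because it is nonconstant and $\varphi'=0$ almost everywhere. A continuous local martingale of finite variation is constant, which gives the first assertion of (2).

Using zero control on $(s,t]$ and the optimal control afterwards shows that $\E V(s,x)\le\E V(t,x)$. Hence
\[
\mathfrak d(x)=\E V(T,x)-V(0,x)-\sum_q\big[\E V(b_q,x)-\E V(a_q,x)\big]
\]
is a quadratic form with $0\le\mathfrak d(x)\le\frac32|x|^2$. Its null space is a closed subspace. It contains every $x$ for which $\E V(\cdot,x)$ is absolutely continuous, and it does not contain $e_0$. This proves (2).

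\emph{Step 5: feedback.}
Consider \eqref{eq:optimal} with $s=a_q$ and $t\in[a_q,b_q]$. The coefficient of $e_p$ vanishes for $p\le q$ because $\Pi_s\xi=\Pi_{b_q}\xi$, and for $p>q$ because $r_p(t)=0$. So the unique optimal pair from $(a_q,e_0)$ has $X^*=e_0$ and $u^*=0$ on $I_q$.

An optimal feedback $\mathsf k$ must generate this pair. Thus $\mathsf k(t,e_0)=0$ almost everywhere on $I_q\times\Omega$ for each $q$, and hence on $[0,T]\times\Omega$. Then $(X,u)\equiv(e_0,0)$ is a closed-loop trajectory from $(0,e_0)$. Its cost is $\E\ip{Ge_0}{e_0}=\varphi(T)>\varphi(0)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:scalar}
Assertions (1) and (3) and the first assertion of (2) also hold for a problem with $U=\R$, running cost $u^2$, the same $G$, and $\dd X=\mathsf d(t)u\dd\mm$, where $\mathsf d(t)$ is a deterministic unit vector.
\end{corollary}

\begin{proof}
Take $\mathsf d(t)=e_q$ on $I_q$, and $\mathsf d(t)=e_0$ at the remaining times, which form a null set. This restricts the controls of Theorem~\ref{thm:main} without changing their costs. By \eqref{eq:optimal}, the optimal control from $(s,e_0)$ is parallel to $e_q$ on $I_q$. So the values and optimal trajectories from $e_0$ are unchanged, and the proofs use nothing else.
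\end{proof}

\begin{remark}\label{rem:mechanism}
The optimal flow $Y_tY_s^{-1}$ is bounded and has a bounded inverse. The obstruction is therefore not a loss of the invertibility used by \citet{MLM2026}. It lies in the time regularity of the vector $P_te_0$. The proof of Lemma~\ref{lem:signs} gives
\[
(I+P_t)e_0=2\,\mathsf O(e_0-\Pi_t\xi)/\rho(t),\qquad|\Pi_t\xi-\Pi_s\xi|_\Gamma^2=\rho(s)-\rho(t)\quad(s\le t).
\]
The curve $\Pi_t\xi$ moves only on the null set $\mathcal C$ and has positive quadratic variation there.
\end{remark}

\begin{remark}\label{rem:classical}
In the Brownian filtration, the example has no weak solution $(P',\Lambda')$ at all in which $\Lambda'$ is operator-valued with $\int_0^T\|\Lambda'\|^2\dd t<\infty$ almost surely. Indeed, put $\mathsf N'=I+P'$ and solve $\dd X=-\mathsf N'^{-1}\Lambda'X\dd W$, $X_0=x$, by localization. The product rule holds for $\mathsf N'X$, by finite-dimensional projection of $X$ and dominated convergence, and gives $\mathrm d(\mathsf N'X)=0$. So $X_t=\mathsf N_t'^{-1}\mathsf N_0'x$ is a bounded martingale with terminal value $Y\mathsf N_0'x$. Then $\mathsf N_t'^{-1}=Y_t$ and $P'=P$, contrary to Theorem~\ref{thm:main}. We do not exclude less regular weak solutions that differ from the value operator.
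\end{remark}

\section{Identification of the Riccati equation}\label{sec:positive}

\subsection{The Macaev threshold}

In this subsection $\nu=0$ and $\mm=W$, so Lemma~\ref{lem:value} applies to every problem \eqref{eq:model}. Equation \eqref{eq:riccati} becomes
\begin{equation}\label{eq:riccati-model}
\mathrm d\ip{P_tx}{x}=\ip{(R+P_t)^{-1}\Lambda x}{\Lambda x}\dd t+\ip{\Lambda x}{x}\dd W,\qquad P_T=G .
\end{equation}
Fix $0<c_0\le c_1$ and a deterministic $Y^\circ$ with $c_0I\preceq Y^\circ\preceq c_1I$. Let $\mathcal Y_n$ be the set of $\cF_T$-measurable $Y$ with $c_0I\preceq Y\preceq c_1I$ and $\operatorname{rank}(Y-Y^\circ)\le n$. For such $Y$, the process $Y_t-Y^\circ$ is a martingale in the Hilbert space of self-adjoint Hilbert--Schmidt operators. Write $\mathrm dY_t=Z_t\dd W$ and $\Lambda^Y=-Y_t^{-1}Z_tY_t^{-1}$.

\begin{lemma}\label{lem:log}
For $Y\in\mathcal Y_n$, the pair $(Y_t^{-1}-R,\Lambda^Y)$ solves \eqref{eq:riccati-model} with $G=Y^{-1}-R$, and
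\begin{equation}\label{eq:energy}
\|\Lambda^Yx\|_2\le|x|/c_0 .
\end{equation}
There is $K=K(c_0,c_1)$ such that, for $Y,Y'\in\mathcal Y_n$,
\begin{equation}\label{eq:log}
\|(\Lambda^Y-\Lambda^{Y'})x\|_2\le K\log(n+1)\,\|Y-Y'\|_\infty\,|x| .
\end{equation}
\end{lemma}

\begin{proof}
Inversion is a smooth function of the Hilbert--Schmidt perturbation, with bounded derivatives near the range of $Y_t$. It\^o's formula in Hilbert space gives
\[
\mathrm dY_t^{-1}=\Lambda^YY_t\Lambda^Y\dd t+\Lambda^Y\dd W .
\]
This proves \eqref{eq:riccati-model}. Taking expectations gives $c_0\|\Lambda^Yx\|_2^2\le\E\ip{Y^{-1}x}{x}$, and hence \eqref{eq:energy}.

Let $|x|=1$ and $\epsilon=\|Y-Y'\|_\infty>0$. If $\epsilon>c_0/8$, then \eqref{eq:log} follows from \eqref{eq:energy}. Otherwise, for complex $z$, put
\[
Y^z=Y+z\frac{c_0}{2\epsilon}(Y'-Y),\qquad\Psi(z)=-(Y_t^z)^{-1}Z_t^z(Y_t^z)^{-1}x,
\]
where $Z^z$ is the integrand of $Y^z_t=\E_tY^z$. By the Neumann series, $\Psi$ is holomorphic for $|z|<2$, with values in the complexified space $L^2(\Omega\times[0,T];H)$.

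We use two bounds. For $|z|\le1$, we have $\|(Y^z_t)^{-1}\|\le2/c_0$, while $Y^z-Y^\circ$ has rank at most $2n$ and norm at most $2c_1$. The It\^o isometry in the Hilbert--Schmidt norm gives
\[
\|\Psi(z)\|_2\le K\sqrt n\qquad(|z|\le1).
\]
For real $z\in[-1,1]$, $Y^z$ is self-adjoint and $Y^z\succeq\frac12c_0I$. The proof of \eqref{eq:energy} gives
\[
\|\Psi(z)\|_2\le2/c_0\qquad(-1\le z\le1).
\]

Let $p$ be the Taylor polynomial of $\Psi$ of degree $d=\lceil\log_2(n+1)\rceil$. Cauchy's estimates give $\|\Psi-p\|_2\le K\sqrt n\,2^{-d}\le K$ for $|z|\le1/2$, and then $\|\Psi'-p'\|_2\le K$ for $|z|\le1/4$. In particular, $\|p\|_2\le K$ on $[-1/2,1/2]$.

By Bernstein's inequality, a real polynomial of degree $d$ that is bounded by $1$ on $[-1/2,1/2]$ has derivative at most $d/\sqrt{1/4-z^2}$ in modulus. Applying this to scalar products of $p$ with unit vectors gives $\|\Psi'\|_2\le Kd$ on $[-1/4,1/4]$. Integration from $0$ to $2\epsilon/c_0\le1/4$ proves \eqref{eq:log}.
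\end{proof}

\begin{theorem}\label{thm:macaev}
Consider \eqref{eq:model} in the Brownian filtration. Suppose that there are a bounded deterministic self-adjoint $G_0$ with $R+G_0\succeq\delta I$ and a deterministic sequence $\lambda_k\downarrow0$ such that
\[
s_k(G-G_0)\le\lambda_k\quad\text{almost surely},\qquad\sum_k\frac{\lambda_k}k<\infty .
\]
Then the value operator is the first component of a weak Riccati solution.
\end{theorem}

\begin{proof}
Let $Y=(R+G)^{-1}$, $Y^\circ=(R+G_0)^{-1}$ and $L=Y-Y^\circ=-Y(G-G_0)Y^\circ$. Then $s_k(L)\le\lambda_k':=\delta^{-2}\lambda_k$. Define
\[
Y^{(j)}=Y^\circ+f_j(L),\qquad f_j(y)=\operatorname{sign}(y)\,(|y|-\lambda'_{n_j})^+ .
\]
These operators are measurable by the continuous functional calculus. The rank of $Y^{(j)}-Y^\circ$ is less than $n_j$, and $\|Y-Y^{(j)}\|\le\lambda'_{n_j}$. For suitable fixed $c_0,c_1$ and all large $j$, both $Y^{(j)}$ and $Y^{(j+1)}$ belong to $\mathcal Y_{n_{j+1}}$. Lemma~\ref{lem:log} gives
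\[
\|(\Lambda^{Y^{(j+1)}}-\Lambda^{Y^{(j)}})x\|_2\le K2^j\lambda'_{n_j}|x| .
\]
This is summable by \eqref{eq:condensation}. So $\Lambda^{Y^{(j)}}x$ converges in $L^2$ to a limit $\Lambda x$, which is linear in $x$ and symmetric. The operators $Y_t^{(j)}$ and their inverses converge uniformly in norm to $Y_t$ and $Y_t^{-1}$. We may therefore pass to the limit in the integrated form of \eqref{eq:riccati-model}. By Lemma~\ref{lem:value}, the limit $Y_t^{-1}-R$ is the value operator.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\dim H=\infty$ and $\lambda_k\downarrow0$, and consider the Brownian problems \eqref{eq:model} with $s_k(G-G_0)\le\lambda_k$ for some $G_0$ as in Theorem~\ref{thm:macaev}. The value operator solves the weak Riccati equation for all of them if and only if $\sum_k\lambda_k/k<\infty$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:macaev} with Theorem~\ref{thm:main}, where $G_0=I$.
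\end{proof}

For example, $\lambda_k=(\log(k+1))^{-p}$ guarantees the equation exactly when $p>1$. A uniform bound on $G-G_0$ in any Schatten class of finite order is sufficient.

\subsection{Finite activity}

We return to the general system \eqref{eq:state}. The proof combines policy iteration \citep{Kleinman1968} with the jump bound of \citet[Lemma~5]{MLM2026}. No invertibility of $I+E$ is needed.

\begin{theorem}\label{thm:finite}
Suppose that $W$ is absent and $\nu(\Zm)<\infty$. Under Assumptions~\ref{ass:bounded} and~\ref{ass:UC}, the value operator exists and is the first component of a weak Riccati solution with $\mathsf N\succeq\delta I$. The gain $\Theta=\mathsf N^{-1}\mathsf M^*$ is uniformly bounded, and $\mathsf k(t,x)=-\Theta_tx$ is an optimal feedback.
\end{theorem}

\begin{proof}
\emph{Step 1: linear equations.}
Let $\mathsf f$ be a bounded predictable self-adjoint process. Choose c\`adl\`ag versions of $\E_t[Gx+\int_t^T\mathsf f_sx\dd s]$ for $x$ in a countable dense rational subspace. Outside one null set they are rational-linear, symmetric and bounded by $K|x|$. They extend to a bounded, self-adjoint, strongly c\`adl\`ag process $P$. Martingale representation gives
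\[
\mathrm d(P_tx)=-\mathsf f_tx\dd t+\int_{\Zm}\Xi x\,\widetilde\mu(\mathrm dt,\mathrm de).
\]
At each atom $(t,e)$ of $\mu$, we have $\Xi(t,e)x=(P_t-P_{t-})x$. By compensation, a predictable set that almost surely contains no atom is null for $\mathrm dt\otimes\nu\otimes\Pp$. Hence $\Xi$ has a self-adjoint operator-valued version with $\|\Xi\|\le2\|P\|_\infty$. For the same reason, two such pairs with $P\succeq P'$ satisfy $P_-+\Xi\succeq P_-'+\Xi'$ almost everywhere.

Let $\Theta$ be any bounded predictable gain. Since $\nu$ is finite, the operator of the form $x\mapsto\mathsf H(x,-\Theta x)$ is an affine function of $(P_-,\Xi)$ that is Lipschitz in operator norm. The map sending $\mathsf f$ to this operator is thus a contraction in $\|\cdot\|_\infty$ on time intervals of a fixed small length. Solving backward on such intervals gives a bounded pair $(P^\Theta,\Xi^\Theta)$ with driver $\mathsf H^\Theta(x,-\Theta x)$. Here $\mathsf H^\Theta$ and $\mathsf N^\Theta$ are computed from this pair.

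Between the finitely many atoms, $P^\Theta$ is norm-Lipschitz and every state is absolutely continuous. The pathwise product rule and compensation give, for every admissible $u$,
\begin{equation}\label{eq:identity}
J(t,x;u)=\ip{P_t^\Theta x}{x}+\E_t\int_t^T\big[\mathsf H^\Theta(X,u)-\mathsf H^\Theta(X,-\Theta X)\big]\dd s .
\end{equation}
The compensated term is a martingale because its integrand is bounded by $K(|X_-|^2+|u|^2)$.

\emph{Step 2: the control weight.}
Let $v$ be bounded and $\cF_t$-measurable. Starting from $X_0=0$, use $u=v$ on $(t,t+h]$ and $u=-\Theta X_-$ elsewhere. Then $\E|X_s|^2=O(h)$ on $(t,t+h]$. By \eqref{eq:identity} and Assumption~\ref{ass:UC},
\[
\E\int_t^{t+h}\ip{(\mathsf N^\Theta-\delta I)v}{v}\dd s\ge-Kh^{3/2},
\]
where $K$ depends on $v$ only through its bound. Summing over finer and finer partitions gives $\E\int_0^T\ip{(\mathsf N^\Theta-\delta I)w}{w}\dd s\ge0$ for bounded predictable step processes $w$. Density and separability yield $\mathsf N^\Theta\succeq\delta I$ almost everywhere.

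\emph{Step 3: policy iteration.}
Set $\Theta_0=0$. Given $\Theta_k$, let $(P^k,\Xi^k)$ be the pair from Step~1, and let $\Theta_{k+1}=(\mathsf N^k)^{-1}\mathsf M^{k*}$. This gain is bounded by Step~2, and $-\Theta_{k+1}x$ minimizes $\mathsf H^k(x,\cdot)$. Identity \eqref{eq:identity} shows that $\ip{P_t^kx}{x}$ is the cost of the feedback $-\Theta_k$ and that $P^{k+1}\preceq P^k$. By \eqref{eq:lower}, $P^k\succeq-KI$.

Thus $P^k_-$ and $P^k_-+\Xi^k$ are bounded decreasing sequences, and they converge strongly almost everywhere. By dominated convergence, $\mathsf N^k$, $(\mathsf N^k)^{-1}$ and $\mathsf M^{k*}$ converge strongly and boundedly. So does $\Theta_k$, to the gain $\Theta$ of the limit pair. The drivers $\mathsf H^k(x,-\Theta_kx)$ converge boundedly to $\min_v\mathsf H(x,v)$. By the It\^o isometry, the pair that Step~1 associates with this limit driver is a version of the limit pair. Call it $(P,\Xi)$. It satisfies \eqref{eq:riccati}, and \eqref{eq:identity} becomes
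\[
J(t,x;u)=\ip{P_tx}{x}+\E_t\int_t^T\ip{\mathsf N(u+\Theta X)}{u+\Theta X}\dd s .
\]
The closed-loop equation has bounded coefficients and a unique square-integrable solution. This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\dim H=\infty$ and $U\ne\{0\}$. The following are equivalent.
\begin{enumerate}
\item For all data satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:UC}, the value operator is the first component of a weak Riccati solution.
\item For all such data there is an optimal feedback.
\item $W$ is absent and $\nu(\Zm)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:finite} shows that (3) implies (1) and (2). If (3) fails, use Corollary~\ref{cor:scalar} along one direction of $U$, and let the other directions enter only the running cost $|u|^2$. Then (1) and (2) both fail.
\end{proof}

\section{Analytical examples}\label{sec:examples}

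\subsection{Large finite dimensions}

The counterexample has a quantitative counterpart for matrices. Consider \eqref{eq:model} in the Brownian filtration with $H=\R^n$, $R=I$ and $\frac12I\preceq G\preceq\frac32I$. Write $\Lambda[G]$ for the integrand $\Lambda^Y$ with $Y=(I+G)^{-1}$. Let $\mathfrak L_n$ be the least constant such that
\[
\|(\Lambda[G]-\Lambda[G'])x\|_2\le\mathfrak L_n\|G-G'\|_\infty|x|
\]
for all such $G,G'$ and all $x$.

\begin{proposition}\label{prop:log}
We have $\|\Lambda[G]x\|_2\le\frac52|x|$ in every dimension. There are absolute constants $c,K>0$ with $c\log n\le\mathfrak L_n\le K\log n$ for all large $n$.
\end{proposition}

\begin{proof}
Both upper bounds follow from Lemma~\ref{lem:log}. For the lower bound we may assume $n=2m+1$, since an identity block can be added. Order the coordinates of $\R^m\oplus\R^m$ first by position and then by component, and attach consecutive intervals $I_q$ and Brownian signs in this order. Let
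\[
\tau=\frac\pi{2h_m},\qquad\Phi=e^{\tau\mathsf J_m},\qquad\xi=\frac{w_0}{20}.
\]
Construct $G$ and $G'$ by \eqref{eq:G} from $\Gamma=\Phi^*\Phi$ and $\Gamma'=I$, with the same $\xi$. For large $m$, both lie between $\frac12I$ and $\frac32I$, and Lemma~\ref{lem:rotation} gives $\|G-G'\|_\infty\le K/\log n$.

Since $\Phi$ preserves every $\cN(t)$, we have $\rho(a_q)-\rho(b_q)=\ip{\Phi\xi}{e_q}^2$. Lemma~\ref{lem:signs} applies at the endpoints of the intervals. With \eqref{eq:riccati-model} it gives
\[
\E\int_{I_q}\ip{Y_t\Lambda[G]e_0}{\Lambda[G]e_0}\dd t=\frac2{\rho(b_q)}-\frac2{\rho(a_q)} .
\]
Hence $\E\int_{I_q}|\Lambda[G]e_0|^2\dd t$ is comparable to $\ip{\Phi\xi}{e_q}^2$, with absolute constants. The same holds for $G'$ with $\Phi$ replaced by $I$.

Now sum over the coordinates of the first component. For $G'$, the sum of the squares is $|\xi|^2$. For $G$ it tends to zero, because $|\Phi w_0-w_{\pi/2}|\to0$. Thus $\|(\Lambda[G]-\Lambda[G'])e_0\|_2$ stays bounded away from zero.
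\end{proof}

\subsection{Recursive costs}

\begin{example}\label{ex:recursive}
Let $W^0$ be a Brownian motion under a physical measure $\Pp_0$, and take $\nu=0$. Consider the recursive cost with generator $ay+\beta z+\ell$, where $a$ is bounded and predictable and $\beta$ is bounded and deterministic. Put $\kappa_t=\exp\int_0^ta\dd s$, and let $\Pp$ be the equivalent measure under which $W=W^0-\int\beta\dd s$ is Brownian. On controls of finite energy under both measures, the recursive cost is
\[
\kappa_t^{-1}\E_t\Big[\kappa_T\cdot(\text{terminal cost})+\int_t^T\kappa_s\ell_s\dd s\Big]
\]
by \citet[Theorem~1]{MLM2026}, whose proof uses only the integrability of these scalar data.

Take $\dd X=-\beta u\dd t+u\dd W^0$, the control weight $\kappa^{-1}I$ and the terminal weight $\kappa_T^{-1}G$, with $G$ from Theorem~\ref{thm:main}. The recursive cost is then $\kappa_t^{-1}J$. Optimal states are bounded $\Pp$-martingales, so $\int|u^*|^2\dd s$ has all moments under $\Pp$ by the Burkholder--Davis--Gundy inequality. H\"older's inequality gives finite energy under $\Pp_0$. The recursive value at $e_0$ is therefore attained and equals $\varphi(t)/\kappa_t$, which is not an It\^o process. The singular part thus occurs for every such generator, although the optimizer is physically admissible.
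\end{example}

\section{Conclusion}\label{sec:conclusion}

In Hilbert space, bounded coefficients and uniform convexity do not force the value operator to satisfy the stochastic Riccati equation, and they do not guarantee an optimal feedback. Among Brownian--Poisson noises, both properties hold for all data exactly in the pure-jump case of finite activity. For $\dd X=u\dd W$ with a constant control weight, the Macaev condition is the exact singular-value threshold for the weak equation. Whether a condition of this kind suffices for general coefficients $A,B,C,D$ remains open.

\end{document}
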